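# Exact Transductive Support Vector Machines with many support vectors: randomized algorithms and a sharp low-density threshold for the hinge loss

Claude

*Autonomous unpublished manuscript*

Exact methods for the Transductive Support Vector Machine (*TSVM*) have a worst-case cost exponential in the number of instances. A cost exponential in the number of support vectors would still be prohibitive when the classes overlap. We identify a quantity that remains small in that case. For the hinge loss and a kernel bounded by one, let $H=\sum_k C^*/|f^*(x_k)|$, where the sum is over the unlabeled points, $C^*$ is their weight and $f^*$ is a globally optimal classifier. Given an upper bound on $H$, a randomized algorithm finds the exact global optimum in time $e^{(1+\varepsilon)H}$ times a polynomial, in any dimension. Under the randomized Strong Exponential Time Hypothesis, the base $e$ is optimal. Suppose that the total weight of the $u$ unlabeled points is fixed and that $O(ut^\beta)$ of them have $|f^*|\le t$, for every $t\ge 1/u$. Then the problem is solvable in randomized polynomial time for $\beta\ge1$ and is NP-hard for every $\beta<1$. The upper bounds extend to the squared hinge loss, with $H$ doubled, and to independent samples for which all nearly optimal classifiers have low density at the boundary. A second algorithm charges only the $s$ support vectors and, for fixed regularization parameters, takes time $2^{O(s)}$ times a polynomial.

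**Keywords:** Transduction, Semi-Supervised Learning, Support Vector Machine, Low Density Separation, Randomized Algorithms

## 1. Introduction

A *TSVM* (Vapnik, 1995; Joachims, 1999) chooses the missing labels together with the classifier, so that the decision boundary crosses a region with few data. The resulting problem is not convex. It has been solved exactly by integer programming (Bennett and Demiriz, 1998), branch and bound (Chapelle, Sindhwani, and Keerthi, 2006) and semidefinite branch and cut (Piccialli, Schwiddessen, and Sudoso, 2024). These methods reach some hundreds of points and have no subexponential guarantee. For $n$ unlabeled points, Karnin et al. (2012) find the maximum margin hyperplane in time $n^{O(d)}$ in dimension $d$, or $n^{O(1/\theta^2)}$ when there is an empty margin of width $\theta$. Neither bound covers overlapping classes in a large feature space.

Esposito and Martin (2015) proposed to treat *TSVM* as a violator space and to apply the algorithm of Clarkson (1995), aiming at a cost exponential only in the number $s$ of support vectors. Two difficulties remain. First, Clarkson's algorithm depends on the size of a basis, which can be far larger than $s$ (Observation 1). Second, as they point out, polynomial time would require $s=O(\log n)$, whereas overlapping classes put a constant fraction of the data inside the margin.

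In this paper we address both difficulties. For the hinge loss, an unlabeled point adds at most about $C^*/|f^*(x_k)|$ to the exponent of the running time (Theorem 4.1). These contributions can total $O(\log n)$ even when almost all points are support vectors. The result also holds when the class sizes are prescribed. At the price of a constant factor in the exponent and a term for the optimal cost, the sum can be restricted to the support vectors (Theorem 4.2). For fixed regularization parameters this gives the bound that Esposito and Martin were after.

We then determine how much low density separation (Chapelle and Zien, 2005) is needed for tractability. Let $C^*=c/u$, and let at most $But^\beta$ unlabeled points have $|f^*|\le t$, for $1/u\le t<1$. For the hinge loss and fixed $c,B,\beta,\varepsilon$, we obtain the following bounds. The lower bounds hold already for $c=1/4$, and ETH and SETH are recalled in Section 2.

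| Exponent | Randomized time, up to a polynomial of absolute degree | Lower bound |
|---|---|---|
| $\beta>1$ | $O(1)$ | |
| $\beta=1$ | $u^{(1+\varepsilon)cB}$ | no $O(u^{(1-\varepsilon)cB})$ for large $B$, under SETH |
| $0<\beta<1$ | $\exp O(u^{1-\beta})$ | NP-hard; no $\exp o(u^{1-\beta})$, under ETH |

Several ingredients come from earlier work. The first algorithm has the form of stochastic localization (Eldan, 2013), used for sampling by El Alaoui, Montanari, and Sellke (2022). We analyse it by the change of measure familiar from diffusion models (Chen et al., 2023). What is new is that an *SVM* trained on the current guessed labels can serve as the denoiser, because global optimality bounds its error. The second algorithm uses the perceptron argument (Novikoff, 1962) with guessed updates, as Dutta, Vijayaraghavan, and Wang (2017) did for clustering instances with an empty margin. Our density condition is modelled on that of Mammen and Tsybakov (1999). Encoding variables and clauses as unlabeled points goes back at least to Karnin et al. (2012).

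## 2. Randomized trials and change of measure

Our algorithms repeat a random *trial* and keep the best labeling seen. If a trial finds an optimum with probability at least $\pi$, then $\lceil1/\pi\rceil$ trials succeed with probability at least $1/2$. All running times are meant in this sense. A bound on the parameter in the exponent is needed only to decide when to stop, and no certificate of optimality is produced. We write poly for a polynomial of absolute degree in the input length.

**Lemma 2.1 (Change of measure):** *Let $z_{-1}=0$ and $z_t=z_{t-1}+d_tm_t+\sqrt{d_t}\,g_t$ for $0\le t\le T$. Here the $d_t>0$ are fixed, the $g_t$ are independent standard Gaussian vectors, and $m_t$ is a function of the past. Let $\mathbb P$ be the law of this process, and $\mathbb P^*$ its law when every $m_t$ is replaced by a fixed vector $m^*$. If*
$$\Delta\ge\tfrac12\sum_td_t\,\mathbb E^*\|m_t-m^*\|^2,$$
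*then every event $\mathcal E$ satisfies $\mathbb P(\mathcal E)\ge\exp\big(-(\Delta+\ln2)/\mathbb P^*(\mathcal E)\big)$.*

*Proof.* By the chain rule, the relative entropy of $\mathbb P^*$ with respect to $\mathbb P$ is at most $\Delta$. By the data processing inequality, it is at least $\mathbb P^*(\mathcal E)\ln(1/\mathbb P(\mathcal E))-\ln2$. $\square$

For lower bounds we use the randomized forms of two hypotheses (Impagliazzo and Paturi, 2001; Impagliazzo, Paturi, and Zane, 2001). The Exponential Time Hypothesis (ETH) implies that 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$. Its strong form (SETH) states that there is no $\eta>0$ such that, for every $\kappa$, $\kappa$-SAT with $m$ variables can be decided in time $2^{(1-\eta)m}$ times a polynomial.

## 3. Transductive Support Vector Machines

Let $\mathcal L$ index $l$ labeled points, among which both classes occur, and let $\mathcal U$ index $u$ unlabeled points. The features $\varphi_i=\varphi(x_i)$ satisfy $\|\varphi_i\|\le1$ and are given by a rational kernel matrix. A classifier is $f(x)=\langle w,\varphi(x)\rangle+b$. The loss is $\ell(z)=\max(0,1-z)^p$, with $p=1$ (hinge) or $p=2$ (squared hinge). For rational $C,C^*>0$, the *TSVM* minimizes
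$$I(f,y)=\tfrac12\|w\|^2+C\sum_{i\in\mathcal L}\ell(y_if(x_i))+C^*\sum_{k\in\mathcal U}\bar\ell(y_kf(x_k))\tag{1}$$
over $f$ and $y\in\{\pm1\}^{\mathcal U}$.

The usual formulation has $\bar\ell=\ell$. We take $\bar\ell(z)=\ell(z)$ for $z\ge0$ and $\bar\ell(z)=1-pz$ for $z<0$. This leaves the minimizers unchanged, since the best labels for $f$ satisfy $y_kf(x_k)\ge0$. It makes $\bar\ell$ a convex $p$-Lipschitz function.

We call (1) the *free* problem. In the *balanced* problem (Joachims, 1999), $p=1$ and the number of positive entries of $y$ is prescribed. Put
$$\gamma=pC^*,\qquad A=Cl+C^*u,\qquad R=\lceil1+\sqrt{2A}\,\rceil .$$

For fixed $y$, problem (1) is a convex quadratic program, which we denote $SVM(y)$. It is exactly solvable in polynomial time (Kozlov, Tarasov, and Khachiyan, 1980). Let $J(y)$ be its value and $f_y=(w_y,b_y)$ a solution; $w_y$ is unique. Write $L_i=C\ell$ on $\mathcal L$ and $L_i=C^*\bar\ell$ on $\mathcal U$. The multipliers satisfy
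$$w_y=\sum_i\alpha_iy_i\varphi_i,\qquad\sum_i\alpha_iy_i=0,\qquad-\alpha_i\in\partial L_i(y_if_y(x_i)).\tag{2}$$
In particular $0\le\alpha_k\le\gamma$ on $\mathcal U$. The support vectors are the points with $\alpha_i>0$.

Fix a global optimum $(f^*,y^*)$, with value $J^*$ and $s$ support vectors. Comparison with $f=0$ gives $\frac12\|w^*\|^2\le J^*\le A$. In the free problem $|b^*|\le1+\|w^*\|\le R$, since otherwise reducing $|b^*|$ would lower the cost.

### 3.1. Analysis of the global solution

The function $\psi(z)=\bar\ell(-z)-\bar\ell(z)$ is odd, strictly increasing and $2p$-Lipschitz. For a labeling $y$, let $D=\{k:y_k\ne y_k^*\}$. Then
$$I(f^*,y)-J^*=C^*\sum_{k\in D}y_k^*\,\psi(f^*(x_k)).\tag{3}$$
There is a threshold $\tau$ such that
$$a_k:=y_k^*\,(f^*(x_k)-\tau)\ge0\qquad(k\in\mathcal U).$$
In the balanced problem this follows from (3) by exchanging two labels, and any such $\tau$ may be used. In the free problem we take $\tau=0$, so that $a_k=|f^*(x_k)|$.

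**Observation 1:** *A hard margin TSVM with two support vectors can have every unlabeled point in every basis, that is, in every minimal subset with the same optimal value.*

*Proof.* Place the points on a line, with opposite labels at the two ends. Let all gaps have length 2 except one of length 3. The optimum lies in this gap. Removing any unlabeled point opens a gap of length at least 4. $\square$

**Observation 2:** *In the free problem $J^*\le\max(C,C^*)\,s$, and every unlabeled point with $a_k<1$ is a support vector.*

*Proof.* By (2), a point with zero multiplier has zero loss, which gives the second claim. Deleting these points preserves (2) and the value $J^*$. On the remaining points, $f=0$ costs at most $\max(C,C^*)s$. $\square$

Both algorithms rest on the next lemma. It says that a wrong label does harm only in proportion to the distance of the point from the optimal boundary.

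**Lemma 3.1:** *(a) In the free problem, every labeling $y$, with multipliers $\alpha$, satisfies*
$$\tfrac12\|w_y-w^*\|^2+J(y)-J^*\le2\sum_{k\in D}\alpha_ka_k\qquad\text{and}\qquad\sum_i\alpha_i\le2J(y).$$
*(b) In either problem, if $y$ has as many positive entries as $y^*$, then*
$$\tfrac12\|w_y-w^*\|^2\le2\gamma\sum_{k\in D}a_k .$$

*Proof.* (a) Put $z_i=y_if_y(x_i)$ and $z_i^*=y_i^*f^*(x_i)$. By (2),
$$L_i(z_i^*)\ge L_i(z_i)-\alpha_i(z_i^*-z_i),$$
$$\tfrac12\|w^*\|^2=\tfrac12\|w_y\|^2+\tfrac12\|w_y-w^*\|^2+\sum_i\alpha_i\big(y_if^*(x_i)-z_i\big).$$
Adding these relations gives the first inequality, because $z_i^*-y_if^*(x_i)$ equals $2a_i$ on $D$ and $0$ elsewhere.

For the second inequality, (2) gives $\sum_i\alpha_i=\|w_y\|^2+\sum_i\alpha_i(1-z_i)$. Each of our losses satisfies $\alpha_i(1-z_i)\le2L_i(z_i)$.

(b) Since $\sum_Dy_k^*=0$, we may subtract $\psi(\tau)$ from each value of $\psi$ in (3). This gives $I(f^*,y)-J^*\le2\gamma\sum_Da_k$. Strong convexity in $w$ gives $I(f^*,y)\ge J(y)+\frac12\|w_y-w^*\|^2$, and global optimality gives $J(y)\ge J^*$. $\square$

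## 4. Randomized algorithms for the exact solution

### 4.1. Self-training with vanishing noise

**Definition 1:** For $\varepsilon\ge0$, the *harmonic count* of the optimum is
$$H_\varepsilon=\sum_{k\in\mathcal U}\frac{\gamma}{a_k+\varepsilon\gamma}.$$

Thus $H_\varepsilon\le H_0$, and $H_0$ is the quantity $H$ of the abstract. For $\varepsilon>0$ no point contributes more than $1/\varepsilon$.

Fix a rational $\varepsilon\in(0,1]$. We work in $\operatorname{span}(\varphi_i)\oplus\mathbb R^{\mathcal U}$ and put
$$\tilde\varphi_k=(\varphi_k,\sqrt\varepsilon\,e_k),\qquad m(y)=(w_y,\sqrt\varepsilon\,\gamma\,y).$$
Let $\mathrm{Top}_r(z)$ be the labeling that is positive on the $r$ points with the largest scores $\langle z,\tilde\varphi_k\rangle$.

> **Algorithm 1** (one trial, given $r$ and $\varepsilon$)
>
> 1. Set $\lambda:=1/(A+\gamma^2u)$ and $z:=\sqrt\lambda\,g$. Each $g$ denotes a new standard Gaussian vector.
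> 2. While $\lambda<24u^2/(\varepsilon^3\gamma^2)$:
>    - set $y:=\mathrm{Top}_r(z)$ and solve $SVM(y)$;
>    - set $z:=z+\varepsilon\lambda\,m(y)+\sqrt{\varepsilon\lambda}\,g$, and then $\lambda:=(1+\varepsilon)\lambda$.
> 3. Return $\mathrm{Top}_r(z)$.

**Theorem 4.1:** *Consider the free problem with $p\in\{1,2\}$, or the balanced problem. If $r$ is the number of positive entries of $y^*$, Algorithm 1 returns $y^*$ with probability at least*
$$\exp\big(-(1+\varepsilon)^2H_\varepsilon-3\big).$$
*It solves $O\big(\varepsilon^{-1}\log(2u(1+A/\gamma^2)/\varepsilon)\big)$ SVMs. Trying every $r$ if necessary, a global optimum is found in time $e^{(1+\varepsilon)^2H_\varepsilon}\,\mathrm{poly}$ for each fixed $\varepsilon$.*

*Proof.* Let $\lambda_0,\dots,\lambda_T$ be the values of $\lambda$. The bound on $T$ is immediate. Put $m^*=m(y^*)$ and $\tilde a_k=a_k+\varepsilon\gamma$, so that
$$y_k^*\big(\langle m^*,\tilde\varphi_k\rangle+b^*-\tau\big)=\tilde a_k>0 .$$
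For every $y$ with $r$ positive entries, Lemma 3.1(b) gives
$$\tfrac12\|m(y)-m^*\|^2\le2\gamma\sum_{k\in D}a_k+2\varepsilon\gamma^2|D|=2\gamma\sum_{k\in D}\tilde a_k.\tag{4}$$
We apply Lemma 2.1 with $d_0=\lambda_0$, $m_0=0$ and $d_{t+1}=\varepsilon\lambda_t$. Under $\mathbb P^*$, the vector $z_t/\lambda_t$ is distributed as $m^*+\lambda_t^{-1/2}g$.

*The error at a given noise level.* Fix $g$ and put $\xi_k=-y_k^*\langle g,\tilde\varphi_k\rangle$. For $y$ with $r$ positive entries and $\sigma>0$,
$$\sum_k(y_k-y_k^*)\langle m^*+\sigma g,\tilde\varphi_k\rangle=2\sum_{k\in D}(\sigma\xi_k-\tilde a_k).$$
Hence $\mathrm{Top}_r(m^*+\sigma g)$ attains
$$G(\sigma)=\max_y\sum_{k\in D}(\sigma\xi_k-\tilde a_k)\le\sum_k(\sigma\xi_k-\tilde a_k)_+ ,$$
where the maximum is over labelings with $r$ positive entries. The function $G$ is convex and piecewise linear, with finitely many pieces, and it vanishes near $0$.

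Let $W(\sigma)$ be the sum $\sum_D\tilde a_k$ for the maximizing labeling. Then $W$ is nondecreasing, and $W=\sigma G'-G$ away from the breakpoints. Substituting $\lambda=\sigma^{-2}$ and integrating by parts,
$$\int_0^\infty W(\lambda^{-1/2})\,d\lambda=2\int_0^\infty\frac{\sigma G'-G}{\sigma^3}\,d\sigma=2\int_0^\infty\frac{G}{\sigma^3}\,d\sigma\le\sum_k\frac{(\xi_k)_+^2}{\tilde a_k}.\tag{5}$$

*Summing over the noise levels.* With $\lambda_{-1}=\lambda_0/(1+\varepsilon)$ we have $\varepsilon\lambda_t=(1+\varepsilon)(\lambda_t-\lambda_{t-1})$. By monotonicity, $\sum_t\varepsilon\lambda_tW(\lambda_t^{-1/2})$ is at most $1+\varepsilon$ times the integral in (5). Moreover $\mathbb E(\xi_k)_+^2=\|\tilde\varphi_k\|^2/2\le(1+\varepsilon)/2$ and $\frac12\lambda_0\|m^*\|^2\le1$. By (4), Lemma 2.1 therefore applies with
$$\Delta=1+2\gamma(1+\varepsilon)\sum_k\frac{1+\varepsilon}{2\tilde a_k}=1+(1+\varepsilon)^2H_\varepsilon\le1+\frac{4u}{\varepsilon}.$$

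*The last step.* Under $\mathbb P^*$, the output differs from $y^*$ only if some $\xi_k\ge\sqrt{\lambda_T}\,\varepsilon\gamma$. By Chebyshev's inequality this has probability at most $\eta=\varepsilon/(12u)$. Finally,
$$\frac{\Delta+\ln2}{1-\eta}\le\Delta+\ln2+2\eta\Big(2+\frac{4u}{\varepsilon}\Big)\le\Delta+2.\qquad\square$$

Only the $u$ scores need to be stored. The covariance of their noise is a multiple of the kernel matrix plus $\varepsilon$ times the identity. Given the past, the difference of two scores is Gaussian with variance at least $2\varepsilon^2\lambda_0$. Polynomially many bits of precision therefore preserve all comparisons, except with probability below $\frac12e^{-4u/\varepsilon-3}$. So the time bound also holds in the bit model.

### 4.2. Sampling the support vectors

The count $H_\varepsilon$ also charges the points outside the margin, by at most $\gamma u$ in total. This matters when $C^*$ is large. We now remove that charge in the free problem.

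**Definition 2:** Let $\gamma_1=\min(\gamma,1)$ and $S=\{k\in\mathcal U:a_k<1\}$. The *effective number of support vectors* is
$$h=J^*+\sum_{k\in S}\frac{\gamma}{a_k+\gamma_1}.$$

By Observation 2, $h\le(1+C+3C^*)s$. Let $q$ be the least positive integer with $2^{-q}\le\gamma$, and put $\delta_{\min}=2^{-q}$. Then $\gamma_1/2\le\delta_{\min}\le\gamma_1$.

> **Algorithm 2** (one trial)
>
> Draw $\tilde b$ uniformly from the multiples of $\delta_{\min}$ in $[-R,R]$. Set $v:=0$ and $\delta:=1/2$, with no label fixed. Repeat:
>
> 1. Put $v_k:=\langle v,\varphi_k\rangle+\tilde b$. Let $y_k$ be the fixed label of $k$ if it has one, and $\operatorname{sign}(v_k)$ otherwise, with $\operatorname{sign}(0)=1$. Solve $SVM(y)$, obtaining $w_y$ and $\alpha$.
> 2. Make one of the following moves, chosen uniformly. An impossible move does nothing.
>    - *Stop:* return the best labeling seen.
>    - *Reset:* set $v:=w_y$ and $\delta:=\max(\delta/2,\delta_{\min})$.
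>    - *Sample:* draw $j\ge0$ with probability $2^{-j-1}$ and put $t=2^j\delta$. Among the unlabeled points with $|v_k|<2t$, draw $k$ with probability proportional to $\alpha_k$. Add $\pm(t/2)\varphi_k$ to $v$, with a random sign.
>    - *Fix:* take the first unfixed $k$ with $|v_k|<\delta$ and fix its label at random. Add to $v$ one of $0,\pm(\delta/2)\varphi_k$, chosen uniformly.

**Theorem 4.2:** *In the free problem with $p\in\{1,2\}$, Algorithm 2 solves four SVMs in expectation. It returns an optimal labeling with probability at least $\gamma_1^3R^{-1}e^{-O(1+h)}$, with an absolute constant in the exponent. In particular, for fixed $C$ and $C^*$, a global optimum is found in time $2^{O(s)}\,\mathrm{poly}$.*

*Proof.* With probability at least $\delta_{\min}/(3R)$ we have $|\tilde b-b^*|\le\delta_{\min}/2$. Assume this, and put $\epsilon_k=|v_k-f^*(x_k)|$. If $\epsilon_k\ge t\ge\delta_{\min}$, then $|\langle v-w^*,\varphi_k\rangle|\ge t/2$. Adding $\pm(t/2)\varphi_k$ with the right sign then lowers $\|v-w^*\|^2$ by at least $t^2/4$. We say that such a move *gains* $t^2/4$.

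*Phases.* Phase $i\ge1$ begins after $i-1$ resets. For $i\ge0$ define
$$\rho(\delta)=\delta^3\Big(J^*+\sum_{k\in S}\frac{\gamma}{\max(a_k,\delta)^2}\Big),$$
$$\delta_i=2^{-\min(i,q)},\qquad\theta_i=2^{-\max(i-q,0)},\qquad\rho_i=\theta_i\,\rho(\delta_i).$$
Then $\delta=\delta_i$ in phase $i$, and $\rho_{i-1}\le8\rho_i$.

In each state we designate *good* moves and a *price*, such that a good move has probability at least $e^{-\text{price}}$. Good moves keep all fixed labels correct and maintain $\|v-w^*\|^2\le8\rho_{i-1}$ in phase $i$. This holds initially because $\|w^*\|^2\le2J^*\le2\rho_0$. We use the first applicable case below.

*Case 1: $i>q$ and some unfixed point has $|v_k|<\delta$.* The good move is a Fix with the correct label. If $a_k\ge2\delta$, then $\epsilon_k>\delta$ and we require the move to gain $\delta^2/4$. Otherwise we require it to leave $v$ unchanged, and call it *idle*. The price is $\ln24$.

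*Case 2: $\|w_y-w^*\|^2\le8\rho_i$.* The good move is Reset, at price $\ln4$.

*Case 3: otherwise.* By Lemma 3.1(a), $E:=\sum_D\alpha_ka_k>2\rho_i$. Every $k\in D$ is unfixed and has $\epsilon_k=|v_k|+a_k$.

Consider the points of $D$ with $\epsilon_k<\delta$. If $i>q$ there are none. If $i\le q$, they contribute to $E$ at most $\gamma\delta\,|\{k:a_k<\delta\}|\le\rho_i$. So the other points of $D$ contribute at least $E/2$. Hence, for some $j\ge0$ and $t=2^j\delta$, the points of $D$ with $t\le\epsilon_k<2t$ contribute at least $2^{-j-2}E$. These points have $|v_k|<2t$ and $a_k<2t$. They are therefore eligible for sampling, and their multipliers sum to at least
$$E/(8\cdot4^j\delta).$$

The eligible points with $\epsilon_k<t$ have $a_k<3t$. If $3t\le1$ they lie in $S$, and their multipliers sum to at most $9t^2\rho(\delta)/\delta^3$. If $3t>1$, Lemma 3.1(a) bounds the sum of all multipliers by $2J^*+4E\le18t^2\rho(\delta)/\delta^3+4E$. Since $\rho(\delta)<E/(2\theta_i)$ and $\delta\le1/2$, both bounds are at most
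$$11\cdot4^jE/(\theta_i\delta).$$

Given this $j$, the sampled point thus has $\epsilon_k\ge t$ with probability at least $\theta_i/(89\cdot16^j)$. The good moves are the Samples with this $j$, such a point and the right sign. They gain $4^j\delta^2/4$, at price $\ln(1424\cdot32^j/\theta_i)$.

*Termination.* Each phase admits only finitely many good moves. Consider the first phase $i>q$ with $8\rho_{i-1}<\delta_{\min}^2/4$. In this phase all $\epsilon_k<\delta_{\min}$. Once Case 1 no longer applies we have $y=y^*$, and we end the run there.

*Total price.* Splitting the sum at $\delta_i=a_k$ gives two geometric series, so
$$\sum_{i=1}^q\frac{\rho_i}{\delta_i^2}\le J^*+4\sum_{k\in S}\frac{\gamma}{\max(a_k,\delta_{\min})}\le12h .$$
For $i>q$ we have $\rho_i/\delta_i^2=\theta_i\rho_q/\delta_q^2\le12h\theta_i$. We bound the three kinds of moves separately.

- A gaining move in phase $i$ has price at most $32(1+\ln(1/\theta_i))/\delta_i^2$ times its gain. The gains in that phase total at most $8\rho_{i-1}\le64\rho_i$. These moves have total price $O(h)$.
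- An idle move concerns a point of $S$ that contributes at least $1/3$ to $h$. There are at most $3h$ such moves.
- There are at most $q+O(\log(2+h))$ resets.

Every run of good moves therefore has price at most $\Gamma=q\ln4+O(1+h)$. By backward induction on the finite tree of these runs, the algorithm follows one of them with probability at least $e^{-\Gamma}=\delta_{\min}^2e^{-O(1+h)}$. $\square$

## 5. Complexity under low density separation

In this section $C^*=c/u$, so that the unlabeled term of (1) is $c$ times an average loss. Let $N(t)=|\{k\in\mathcal U:a_k\le t\}|$.

### 5.1. A condition on the optimal boundary

**Definition 3:** An instance is *$(\beta,B)$-separated* if some global optimum satisfies $N(t)\le But^\beta$ for all $1/u\le t<1$.

The case $\beta=1$ asks only for bounded density at the boundary. It allows a constant fraction of the points, or even all of them, to lie inside the margin.

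**Corollary 5.1:** *Fix $c,B,\beta,\varepsilon>0$. The $(\beta,B)$-separated instances of the free problem with $p\in\{1,2\}$, and of the balanced problem, can be solved exactly in randomized time*

- *$\mathrm{poly}$, if $\beta>1$;*
- *$u^{(1+\varepsilon)pcB}\,\mathrm{poly}$, if $\beta=1$;*
- *$\exp(O(u^{1-\beta}))\,\mathrm{poly}$, if $\beta<1$.*

*Proof.* A point with $a_k\le1/u$ contributes at most $1/\varepsilon$ to $H_\varepsilon$. Any other point contributes at most $\gamma/a_k\le\gamma+\gamma\int_{\min(a_k,1)}^1t^{-2}dt$. Hence
$$H_\varepsilon\le\frac{N(1/u)}{\varepsilon}+pc+\frac{pc}{u}\int_{1/u}^1\frac{N(t)}{t^2}\,dt.\tag{6}$$
In the three cases this is at most $O(1)$, $pcB\ln u+O(1)$ and $O(u^{1-\beta})$. Apply Theorem 4.1 with a smaller $\varepsilon$. $\square$

### 5.2. Independent samples

Definition 3 concerns the optimum of the sample down to distances of order $1/u$. Uniform convergence cannot resolve such distances in a large feature space. We use instead an exchange argument, in the spirit of the sampling lemma of Gärtner and Welzl (2001).

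Consider the free problem with a fixed labeled set and fixed $C$. Let the unlabeled points be independent copies of a random point $x$. Put $F(f)=\min_yI(f,y)$, in which each unlabeled point costs $C^*\ell(|f(x_k)|)$. The population objective $\bar F=\mathbb EF$ does not depend on $u$.

**Theorem 5.2:** *Let $\eta>0$, $B\ge1$ and $0<\beta\le1$. Suppose that every $f$ with $\bar F(f)\le\inf\bar F+\eta$ satisfies*
$$\Pr(|f(x)|\le t)\le Bt^\beta\qquad(0<t<1).$$
*Let $u$ be large in terms of $Cl,c,B,\beta,\eta$ alone. Then, with probability at least $1-2/u$, every global optimum has $H_1=O((1+cB)\log u)$ if $\beta=1$, and $H_1=O(u^{1-\beta})$ if $\beta<1$. For $\beta=1$ the sample is then solved exactly in time $u^{O(1+cB)}\,\mathrm{poly}$, whatever the dimension.*

The proof needs one lemma. For $Z\subseteq\mathcal U$, let $F^Z$ be $F$ without the terms of $Z$. Let $f^Z$ minimize $F^Z$, chosen by a measurable rule that does not see the points of $Z$.

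**Lemma 5.3:** *Every global optimum satisfies $\sum_{k\in Z}\ell(|f^*(x_k)|)\le\sum_{k\in Z}\ell(|f^Z(x_k)|)$.*

*Proof.* Add the inequalities $F(f^*)\le F(f^Z)$ and $F^Z(f^Z)\le F^Z(f^*)$. $\square$

*Proof of Theorem 5.2.* Let $\mathcal F$ be the set of classifiers in the hypothesis. All $f^Z$ lie in the set $\{\|w\|\le R,\ |b|\le R\}$, and $\inf\bar F$ may be taken over this set. The Rademacher bound for Lipschitz losses on a Hilbert ball (Bartlett and Mendelson, 2002) gives, with probability at least $1-1/u$,
$$\sup|F-\bar F|=O\big(c(R+\sqrt{\ln u})/\sqrt u\big)\le\eta/3$$
on this set. Since $0\le F-F^Z\le c|Z|/u$, this event implies that $f^Z\in\mathcal F$ whenever $|Z|\le\eta u/(3c)$.

Put $\chi(z)=1-\ell(|z|)$, so that $\min(|z|,1)\le\chi(z)\le p|z|$. For $f\in\mathcal F$ we have $\Pr(\chi(f(x))\le\zeta)\le B\zeta^\beta$ for all $\zeta>0$. Consequently
$$\mathbb E\,e^{-\chi(f(x))/(pt)}\le B(pt)^\beta\int_0^\infty\zeta^\beta e^{-\zeta}d\zeta\le2Bt^\beta .$$

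Suppose that some optimum has $N(t)\ge m$. By Lemma 5.3, some set $Z$ of size $m$ then satisfies $\sum_Z\chi(f^Z(x_k))\le pmt$. For a fixed $Z$, its points are independent of $f^Z$. By Markov's inequality, the probability that this inequality holds and $f^Z\in\mathcal F$ is at most $(2eBt^\beta)^m$. Take $m=\lceil30But^\beta+2\log_2u\rceil$. The sum over all $Z$ is at most
$$(2e^2But^\beta/m)^m\le2^{-m}\le u^{-2}.$$

Let $t_0<1$ be a power of two with $30Bt_0^\beta\le\eta/(6c)$. For large $u$ and $t\le t_0$ we have $m\le\eta u/(3c)$. Take a union bound over the powers of two in $[1/u,t_0]$. With probability at least $1-2/u$,
$$N(t)\le60But^\beta+2\log_2u\qquad(1/u\le t\le t_0).$$
Insert this in (6), using $N(t)\le u$ for $t>t_0$. $\square$

## 6. Hard instances

We now show that Theorem 4.1 and Corollary 5.1 are sharp for the hinge loss.

**Theorem 6.1:** *Consider the free problem with $p=1$, the linear kernel, two labeled points, $C=2$ and $c=C^*u=1/4$. Let $0<\eta<1$.*

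1. *For each $0<\beta<1$, solving $(\beta,1)$-separated instances is NP-hard. Under ETH it cannot be done in time $\exp(o(u^{1-\beta}))$.*
2. *Under SETH, no algorithm that is given a bound $H\ge H_0$ solves the problem in time $e^{(1-\eta)H}$ times a polynomial.*
3. *Under SETH, for every $B$ large enough in terms of $\eta$, no algorithm solves $(1,B)$-separated instances in time $O(u^{(1-\eta)cB})$.*

The reduction needs a configuration with $Q$ tied optima whose harmonic count is only about $\ln Q$.

**Lemma 6.2:** *For each power of two $Q\ge8$ there is a set $V=-V$ of $Q$ rational points on a circle of radius $\varrho=\lfloor Q/\pi\rfloor$ about the origin, with rational vectors $g_1,\dots,g_{Q/2}$ of norm at most one, such that*
$$\sum_i|\langle\omega,g_i\rangle|=\max_{v\in V}\langle\omega,v\rangle\qquad(\omega\in\mathbb R^2).$$
*Moreover there are $\zeta_i>0$ with $\sum_i1/\zeta_i=\ln Q+O(1)$ such that, for each $v\in V$, the numbers $|\langle v,g_i\rangle|$ in a suitable order are at least $\zeta_1,\dots,\zeta_{Q/2}$.*

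*Proof.* A centrally symmetric polygon is the sum of the segments $[-g_i,g_i]$, where the $2g_i$ are $Q/2$ consecutive edges. This gives the identity. In the regular polygon of radius $\varrho$ we have $\|g_i\|=\varrho\sin(\pi/Q)<1$, and the numbers $|\langle v,g_i\rangle|$ are
$$\varrho^2\sin(\pi/Q)\,\sin\big((2i-1)\pi/Q\big),\qquad1\le i\le Q/2 .$$
Let $\zeta_i$ be $1-1/Q$ times these numbers. Move the vertices very slightly, and symmetrically, to rational points of the circle. Since $1/\sin x=1/x+1/(\pi-x)+O(1)$ on $(0,\pi)$,
$$\sum_i\frac1{\zeta_i}=\big(1+O(1/Q)\big)\Big(2\sum_{i\le Q/2}\frac1{2i-1}+O(1)\Big)=\ln Q+O(1).\qquad\square$$

*Proof of Theorem 6.1.* Fix $Q$ and take a $\kappa$-SAT formula. Group its variables into $d$ blocks of size $\log_2Q$, and identify assignments with points $v\in V^d$. Let
$$\theta=\tfrac12\min\{\varrho^2-\langle v',v''\rangle:\ v',v''\in V,\ v'\ne v''\}>0,$$
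which depends only on $Q$.

*Clauses.* For each clause, and each assignment $\sigma$ of the blocks that it meets, form the affine function
$$L_\sigma(v)=\sum_j\big(\langle\sigma_j,v_j\rangle-\varrho^2\big)\pm\theta .$$
The sum is over those blocks, and the sign is $+$ exactly when $\sigma$ satisfies the clause.

On $V^d$ we have $L_\sigma=\pm\theta$ where $v$ agrees with $\sigma$, and $L_\sigma\le-\theta$ elsewhere. Since $V=-V$, the sum $\sum_\sigma L_\sigma$ is constant. Summing over all $P$ forms of all clauses, we obtain
$$\sum_L|L(v)|=\text{const}+2\theta\cdot(\text{number of clauses satisfied by }v).\tag{7}$$
The number $P$ is linear in the number of clauses. We may assume that $P\ge d$ and that $d$ is large.

*The instance.* Choose positive integers $m_1,\dots,m_d$, with minimum $M$. Put $\mu=M/(KP^2)$, where $K$ is a large integer depending on $Q$ and $\kappa$. In $\mathbb Re_0\oplus(\mathbb R^2)^d$, label $e_0$ positive and $-e_0$ negative. The unlabeled points are:

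- $m_j$ copies of each $g_i$ in the $j$-th plane;
- for each form $L(v)=q_0+\sum_j\langle q_j,v_j\rangle$, the *clause point* $\mu\,(q_0C^*,\,q_1/m_1,\dots,q_d/m_d)$;
- any number of *padding* copies of $e_0$.

Here $C^*=1/(4u)\le1/(4M)$, so all norms are at most one when $K$ is large.

*Its optima.* Put $t=w_0-1$. The term $w_0^2/2$ and the labeled losses sum to at least
$$\tfrac12+t+2(|b|-t)_+\ \ge\ \tfrac12+\tfrac12(|t|+|b|),$$
and they sum to $\frac12$ at $t=b=0$. Moving to $t=b=0$ changes the unlabeled losses by at most $\frac14(|t|+|b|)$. So every optimum has $w_0=1$ and $b=0$.

By (2), the rest of $w$ has norm at most $1/4$. On this ball all unlabeled points other than the padding have $|f|\le1/2$, so their loss is $1-|f|$.

Write $w_j=C^*\omega_j$. Let $v_j\in V$ maximize $\langle\omega_j,\cdot\rangle$, and put $\Delta_j=\omega_j-m_jv_j$. By Lemma 6.2, the objective on the ball is a constant plus $(C^*)^2$ times
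$$\tfrac12\|\Delta\|^2-\Phi(\omega),\qquad\Phi(\omega)=\mu\sum_L|L(\omega_1/m_1,\dots,\omega_d/m_d)|.\tag{8}$$
For every assignment $v$, the point $\omega^v=(m_jv_j)_j$ corresponds to a $w$ in the ball, because $\varrho\le Q/2$.

The function $\Phi$ has Lipschitz constant $\Lambda=O(P\mu/M)=O(1/(KP))$, and $\Lambda^2\le\theta\mu$ for large $K$. Thus (8) is at least
$$\tfrac12\|\Delta\|^2-\Lambda\|\Delta\|-\Phi(\omega^v)\ \ge\ -\theta\mu/2-\Phi(\omega^v).$$
By (7), one more satisfied clause raises $\Phi(\omega^v)$ by $2\theta\mu$. So the assignment $v$ read from an optimum satisfies the largest possible number of clauses, and solving the *TSVM* decides the formula.

Comparison with $\omega^v$ also gives $\|\Delta\|\le2\Lambda$ at an optimum. Put $\vartheta=1-1/P$. For large $K$, and with the $g_i$ suitably ordered in each plane,
$$a_k\ge\vartheta\,C^*m_j\zeta_i\ \text{ on the copies of }g_i\text{ in plane }j,\qquad a_k\ge\vartheta\,C^*\mu\theta\ \text{ on clause points}.\tag{9}$$
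The padding has $a_k=1$.

*Part 1.* Take $\kappa=3$, $Q=8$ and all $m_j=1$. There are $u_0=4d+P$ unlabeled points apart from the padding. Pad so that $u_0\le u^{1-\beta}=O(u_0)$. Then $N(t)\le u_0\le ut^\beta$ for $1/u\le t<1$. The instance has polynomial size, and $u^{1-\beta}$ is linear in the number of clauses.

*Part 2.* Take all $m_j=KP^3$, so that $\mu=P$, and use no padding. By (9),
$$H_0\le\big(d\,(\ln Q+O(1))+1/\theta\big)/\vartheta .$$
Let $H$ be this bound, and choose $Q$ large in terms of $\eta$. Then $e^{(1-\eta)H}=O(Q^{(1-\eta/2)d})$. Since $Q^d$ is the number of assignments and $\kappa$ is arbitrary, the supposed algorithm contradicts SETH.

*Part 3.* For a positive integer $\nu$, take $m_j=\lceil KP^3(1+1/\nu)^{j-1}\rceil$ and no padding. Again $\mu=P$, and $u$ is at most $e^{d/\nu}$ times a polynomial in $P$. For every $X$, the $m_j$ not exceeding $X$ sum to at most $(\nu+2)X$. Hence (9) gives
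$$N(t)\le\Big((\nu+2)\sum_i\frac1{\zeta_i}+\frac1\theta\Big)\frac{ut}{\vartheta c}.$$
Choose $Q$ large in terms of $\eta$. For every large $B$, independently of $\kappa$, we can then choose $\nu$ so that this bound is at most $But$ and $\nu\ln Q\ge(1-\eta/2)cB$. It follows that $u^{(1-\eta)cB}$ is at most $Q^{(1-\eta/2)d}$ times a polynomial in $P$. This contradicts SETH. $\square$

## 7. Conclusions and Future Work

The cost of solving a *TSVM* exactly is governed by the way the data accumulate near the optimal boundary. For the hinge loss, the worst-case cost in terms of the harmonic count is $e^{(1\pm o(1))H_0}$ up to polynomial factors, assuming SETH. When the total unlabeled weight is fixed, bounded density at the boundary gives randomized polynomial time, however many support vectors there are. Every weaker power law leaves the hinge loss problem NP-hard.

Several questions remain open. Our lower bounds cover only the hinge loss, so the best constant for the squared loss is unknown. Our algorithms do not certify optimality, and it would be useful to combine them with the bounds of branch and cut. We have run no experiments, and the degree $pcB$ can be large for the values of $C^*$ used in practice. Finally, Lemma 3.1(b) relies mainly on strong convexity and global optimality, which suggests similar results for multi-class transduction and center-based clustering.
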